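# The Communication Complexity of Locally Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, $n$ clients minimize the average of their loss functions by sending messages to a server. Locally adaptive methods try to save communication by letting each client exploit the geometry of its own function. We determine how much can be saved when local computation is unlimited and messages are arbitrary. For smooth, $\mu$-strongly convex functions with condition number $\kappa$, in high dimension $d$ and at small accuracy $\varepsilon$, the clients must send $\Theta\big(d(n+\sqrt{n\kappa})\log\frac1\varepsilon\big)$ bits. The lower bound holds for all randomized interactive protocols, already for quadratics, with no oracle or linear-span assumption. If client $i$ has its own smoothness constant $L_i$ and no single client dominates, then $\sqrt{n\kappa}$ is replaced by $\sum_i\sqrt{L_i/(n\mu)}$, and the bounds match up to a factor $O(\log n)$. They are attained by a method in which every client sets its own stepsize.

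## 1 Introduction

Communication is the main cost of federated learning. FedAvg [2] reduces it through local steps, but uses one stepsize for clients whose functions may look very different. Mukherjee, Loizou and Stich [1] proposed FedSPS, which gives each client its own Polyak stepsize. They showed by an example that local stepsizes can help greatly. They also proved convergence, to the optimum under interpolation and to a neighbourhood otherwise. Their work leaves open how large the benefit of local geometry can be.

An answer requires a lower bound that covers every way of using that geometry. A client knows its whole function. It may solve local problems exactly, sketch its Hessian, or send something unrelated to a gradient. The known bounds that grow like $\sqrt\kappa$ restrict either access to the function or the vectors a client may produce. Arjevani and Shamir [3] asked for multi-round lower bounds without such assumptions. Korhonen and Alistarh [4] proved an unconditional bound for many clients, and left the dependence on $\kappa$ open. We study two questions:

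> *(a) How many bits must $n$ clients send if they may use their local functions in any way? (b) Can a method with uncoordinated local stepsizes attain this limit?*

The dependence on $n$ is the central difficulty in (a). Merging the clients into two parties cannot give the answer, because two parties need only about $d\sqrt\kappa$ bits. Random projections are the natural hard instance, and each of their ranks is only $d/n$. We show that a client nevertheless pays $\Omega(d)$ bits for each step of progress that it contributes.

**Contributions.**

- We prove that every protocol needs $\Omega\big(d\sqrt{n\kappa}\log\frac1\varepsilon\big)$ bits when $\kappa\ge 8n$, even if messages from the server are free (Theorem 2). This is the main result.
- We give a locally adaptive method in which client $i$ sends $O\big(d(1+\sqrt{L_i/(n\mu)})\big)$ bits per constant-factor decrease of the error, without interpolation (Theorem 1).
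- We combine these to determine the communication complexity, up to a constant for equal smoothness and up to $O(\log n)$ for unequal smoothness (Theorem 4).

### 1.1 Additional related work

**Lower bounds in restricted models.** The rate $n+\sqrt{n\kappa}$ is known for gradient and proximal oracle calls [8, 9]. He, Huang and Yuan [10] prove corresponding bounds for linear-span methods with unbiased compression. Recent work gives sharp bounds on the number of matrix-vector products needed to solve a linear system [11, 12]. None of these applies to a client that knows its function and sends arbitrary bits.

**Unconditional lower bounds.** Tsitsiklis and Luo [5] proved a bound of order $d\log\frac1\varepsilon$ for two parties. Bounds of order $nd$, up to logarithms, are known for point-to-point optimization and regression [4, 7] and for distributed estimation [22]. Solving linear systems exactly, with no bound on the conditioning, needs $\Omega(d^2)$ bits [6]. These results do not exhibit the factor $\sqrt{n\kappa}$.

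**Algorithms and techniques.** Our algorithm combines Point-SAGA [13], sampling proportional to $\sqrt{L_i}$ [14], and random rounding [15]. For equal smoothness, accelerated compressed methods already reach the same order [10, 16], so we claim no new rate there. The lower bound borrows three ideas:

- revealing a few extra statistics to reduce posterior variances, as in pinning arguments [17];
- the cavity recursion and rotation identities for sums of random matrices [18];
- the entropy power inequality, as used in multiterminal source coding [19].

## 2 Problem setup

Client $i\in[n]$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and $n\ge2$. The goal is to approximate

$$f^\star:=\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],$$

whose minimizer is denoted by $x^\star$.

A *protocol* writes bits on a board that everyone can read. The board and shared randomness determine which client writes next. That client's bit is an arbitrary measurable function of its own $f_i$, the board and the randomness. The server outputs a point $\hat x$ computed from the board and the randomness. The *cost* is the maximum number of bits written.

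The server has no input, so anything it could send is already known to everyone. The model therefore counts only uplink bits. It includes local steps, client sampling, compression and direct messages between clients.

## 3 Locally adaptive federated optimization

### 3.1 Background and motivation

Suppose that $f_i$ is $L_i$-smooth and $\mu$-strongly convex. The quantity that governs communication turns out to be

$$\mathcal N:=n+\sum_{i=1}^n\sqrt{\frac{L_i}{n\mu}}.$$

**Example (local constants can save a factor $n$).** Let two clients have smoothness $L=\kappa\mu$ with $\kappa\ge n^3$, and let all others have smoothness at most $n\mu$. Then $\mathcal N=\Theta(\sqrt{\kappa/n})$. Replacing every $L_i$ by the common bound $L$ gives $\mathcal N=\Theta(\sqrt{n\kappa})$. Theorem 2 shows that both values are necessary for the respective classes.

### 3.2 Proposed method

Client $i$ uses the stepsize

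$$\gamma_i:=\frac{1}{n\mu+\sqrt{n\mu L_i}},$$

which does not depend on the other clients' smoothness. Put $\eta:=(\sum_j1/\gamma_j)^{-1}$.

Messages are rounded as follows. Fix $r_0>0$. Given $v$, let $j\ge0$ be the least integer with $\|v\|\le r:=2^jr_0$. Then $Q(v)$ rounds each coordinate of $v$, randomly and without bias, to an adjacent multiple of $r/(2\sqrt d)$.

> **Algorithm 1.** Start from $x=0$ and $g_1=\dots=g_n=0$. Repeat $N$ times, then output $x$.
>
> 1. Draw client $i$ with probability $\eta/\gamma_i$, and let $s=\sum_jg_j$.
> 2. Client $i$ computes $y=\arg\min_y\big\{f_i(y)+\frac1{2\gamma_i}\|y-(x-\eta s+\gamma_ig_i)\|^2\big\}$.
> 3. Client $i$ writes $q=Q\big(\gamma_i(\nabla f_i(y)-g_i)\big)$.
> 4. Update $x\leftarrow x-\frac12(\eta s+q)$ and $g_i\leftarrow g_i+q/(2\gamma_i)$.

A client with a smaller stepsize speaks proportionally more often. Thus every client receives the same total weight, and the unequal stepsizes cause no bias.

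## 4 Communication analysis

### 4.1 Assumptions on the objective function

**Assumption 1 (local smoothness).** Each $f_i$ is $\mu$-strongly convex and $L_i$-smooth, where $L_1\ge\dots\ge L_n\ge\mu>0$.

**Assumption 2 (scale).** $\|x^\star\|\le B$, and $\|\nabla f_i(0)\|\le L_iB$ for all $i$.

All parameters are public, and we write $\bar\kappa:=\sum_iL_i/(n\mu)$. An *$\varepsilon$-solution* is a point with $f(\hat x)-f^\star\le\varepsilon\mu B^2$. Let $\mathrm{CC}$ be the least cost of a protocol that returns an $\varepsilon$-solution with probability at least $2/3$ on every input satisfying the assumptions. By rescaling, $\mathrm{CC}$ does not depend on $B$. Below, $c_0$ and $C_0$ are positive absolute constants. All proofs are in the appendix.

### 4.2 Convergence of the locally adaptive method

**Theorem 1 (upper bound).** Let $\varepsilon\le1/2$ and $d\ge\log(n\bar\kappa/\varepsilon)$. Run Algorithm 1 with

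$$N=\big\lceil16\,\mathcal N\ln(100\bar\kappa^2/\varepsilon)\big\rceil,\qquad r_0^2=\frac{\varepsilon B^2}{10\bar\kappa\,\mathcal N}.$$

It returns an $\varepsilon$-solution with probability at least $0.95$. In expectation, client $i$ writes

$$O\Big(d\Big(1+\sqrt{\tfrac{L_i}{n\mu}}\Big)\log\frac{\bar\kappa}{\varepsilon}\Big)$$

bits. In particular, $\mathrm{CC}=O(d\,\mathcal N\log(\bar\kappa/\varepsilon))$.

### 4.3 Lower bounds for all protocols

**Theorem 2 (main lower bound).** Let $2\le m\le n$ and $L_m\ge8n\mu$. If $\varepsilon\le2^{-12}$ and $d\ge(L_m/(\mu\varepsilon))^{C_0}$, then

$$\mathrm{CC}\ \ge\ c_0\,d\,m\sqrt{\frac{L_m}{n\mu}}\,\log\frac1\varepsilon .$$

This holds even when all the $f_i$ are quadratic.

For equal smoothness, the choice $m=n$ gives $\Omega(d\sqrt{n\kappa}\log\frac1\varepsilon)$. The remaining term of $\mathcal N$ comes from distributed averaging. Bounds of this type are known [4, 22], and we include a short proof for our model.

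**Proposition 3.** If $\varepsilon\le2^{-12}n^{-2}$ and $d\ge C_0\log n$, then $\mathrm{CC}\ge c_0\,dn\log\frac1\varepsilon$.

## 5 Tight bounds

**Theorem 4 (communication complexity).** Let $\varepsilon\le2^{-12}/(n^2\bar\kappa)$ and $d\ge(n\bar\kappa/\varepsilon)^{C_0}$.

**(a) Equal smoothness.** If $L_i=\kappa\mu$ for all $i$, then

$$\mathrm{CC}=\Theta\Big(d\,\big(n+\sqrt{n\kappa}\big)\log\frac1\varepsilon\Big).$$

**(b) Unequal smoothness.** If $\sqrt{L_1}\le\sum_{i\ge2}\sqrt{L_i}$, then

$$\Omega\Big(\frac{d\,\mathcal N}{\log(2n)}\log\frac1\varepsilon\Big)\le\mathrm{CC}\le O\Big(d\,\mathcal N\log\frac1\varepsilon\Big).$$

**Comparison with FedSPS [1].** Theorem 4 quantifies the benefit of local adaptivity: the worst smoothness constant is replaced by an average of square roots. In the setting of (b), no use of local geometry improves on Algorithm 1 by more than $O(\log n)$ in the worst case. Unlike FedSPS, Algorithm 1 needs to know $L_i$ and $\mu$, and it solves local proximal problems.

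**• Special case I (client participation).** Suppose each contact with a client uploads $O(d)$ bits. Under the hypotheses of Theorem 2 with $m=n$ and equal smoothness, every method needs $\Omega(\sqrt{n\kappa}\log\frac1\varepsilon)$ contacts, however it chooses the clients.

**• Special case II (convex functions).** Consider convex $L$-smooth functions satisfying Assumption 2, and absolute accuracy $e\le2^{-15}LB^2/n$. Theorem 2 with $\mu=2^{12}e/B^2$ shows that $\Omega(d\sqrt{nLB^2/e})$ bits are necessary in high dimension. Adding $\frac{e}{2B^2}\|x\|^2$ to each function and applying Theorem 1 matches this up to a factor $\log(LB^2/e)$.

## 6 Conclusion

We determined the number of bits that $n$ clients must upload to minimize a smooth strongly convex average, and showed that a method with uncoordinated local stepsizes attains it. Three limitations remain. The lower bound needs the dimension to be a large polynomial in the other parameters. For unequal smoothness there is a logarithmic gap, and we do not give matching bounds when one client dominates. Finally, the upper bound does not charge for messages from the server.

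# Appendix

Appendix A collects standard facts. Appendix B proves Theorem 1, and Appendix C proves Theorem 2. Appendix D proves Proposition 3 and Theorem 4.

## A Technical preliminaries

Entropies are measured in nats.

**(F1) Product structure.** Run a deterministic protocol on independent inputs. Given the board, the inputs remain independent, and a bit changes only the posterior of the client who wrote it.Consequently, the sum over clients of $\mathbb E\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$ equals the mutual information between the inputs and the board. This is at most the expected number of bits written.

**(F2) Relative entropy.** If $\nu'$ is a probability measure equivalent to $\nu_0$, then $\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu\ln\frac{d\nu'}{d\nu_0}$. For any event $E$,

$$\mathrm{KL}(\nu\|\nu_0)\ge\nu(E)\ln\frac1{\nu_0(E)}-\ln2.$$

**(F3) Log-determinant divergence.** For positive definite $d\times d$ matrices,

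$$\mathcal B(Z',Z):=\operatorname{tr}(Z^{-1}Z')-d-\ln\det(Z^{-1}Z')\ge0.$$

**(F4) Concentration** [20, Ch. 5]. A function on $SO(d)^m$ that is $\ell$-Lipschitz in the product Frobenius metric has variance $O(\ell^2/d)$ under Haar measure.

For a uniform unit vector $b$ and a symmetric $R$, $\operatorname{Var}(b^\top Rb)\le2\|R\|^2/d$. By polarization, $\operatorname{Var}(u^\top Pv)\le2/d$ for unit vectors $u,v$ and a uniformly random orthogonal projection $P$ of fixed rank.

**(F5) Entropy power inequality** [21]. Independent random vectors with finite variances and finite differential entropies satisfy

$$h\Big(n^{-1/2}\sum_iY_i\Big)\ge\frac1n\sum_ih(Y_i).$$

## B Proof of Theorem 1

The rounding satisfies $\mathbb E\|Q(v)-v\|^2\le r^2/16\le\|v\|^2/4+r_0^2/16$. Its vector of integer multipliers has $\ell_1$-norm at most $3d$. Unary coding therefore uses $O(d+j)$ bits.

**Distance to optimality.** Define

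$$e=x-x^\star,\qquad a_j=\gamma_j(g_j-\nabla f_j(x^\star)),\qquad \Psi=\|e\|^2+\sum_j\|a_j\|^2.$$

Over the choice of $i$, we have $\mathbb Ea_i=\eta s$. Put $e^\circ=y-x^\star$ and $a^\circ=\gamma_i(\nabla f_i(y)-\nabla f_i(x^\star))$. The vector being rounded is $v=a^\circ-a_i$.

Optimality of $y$ gives $e^\circ+a^\circ=e+a_i-\eta s$. Hence

$$\mathbb E\|e^\circ+a^\circ\|^2\le\|e\|^2+\mathbb E\|a_i\|^2.$$

Let $\Psi^\circ$ be $\Psi$ with $(e,a_i)$ replaced by $(e^\circ,a^\circ)$. Then $\mathbb E\Psi^\circ\le\Psi-2\mathbb E\langle e^\circ,a^\circ\rangle$. Strong convexity and cocoercivity give

$$2\langle e^\circ,a^\circ\rangle\ge\gamma_i\mu\|e^\circ\|^2+\frac{\|a^\circ\|^2}{\gamma_iL_i}.$$

**Decrease.** The new pair $(e,a_i)$ is the midpoint of $(e,a_i)$ and $(e^\circ,a^\circ)$, plus the centred noise $\frac12(v-q,\,q-v)$. Therefore

$$\mathbb E\Psi^+\le\Psi-\mathbb E\Big[\frac{\gamma_i\mu}2\|e^\circ\|^2+\frac{\|e^\circ-e\|^2}4+\frac{\|a^\circ\|^2}{2\gamma_iL_i}+\frac{\|v\|^2}8\Big]+\frac{r_0^2}{32}.$$

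Since $\gamma_in\mu\le\min\{1,1/(\gamma_iL_i)\}$, the bracket is at least

$$\frac{\gamma_i\mu}{8}\|e\|^2+\frac{\gamma_in\mu}{16}\|a_i\|^2.$$

Client $i$ has probability $\eta/\gamma_i$, and $\eta n\mu=1/\mathcal N$. Thus

$$\mathbb E\Psi^+\le\Big(1-\frac1{16\mathcal N}\Big)\Psi+\frac{r_0^2}{32}.$$

Initially $\Psi\le5\bar\kappa B^2$, because $\|\nabla f_i(x^\star)\|\le2L_iB$. After $N$ steps, $\mathbb E\Psi\le\varepsilon B^2/(10\bar\kappa)$. As $f(x)-f^\star\le\frac12\mu\bar\kappa\Psi$, Markov's inequality gives the success probability.

**Bits.** We have $\|v\|\le4\sqrt\Psi$, and $\mathbb E\Psi\le6\bar\kappa B^2$ at every step. By Jensen's inequality, the scale index has expectation $O(\log(n\bar\kappa/\varepsilon))=O(d)$, whichever client is drawn. Client $i$ is drawn $N(1+\sqrt{L_i/(n\mu)})/\mathcal N$ times in expectation. Aborting at twenty times the bound on the expected total cost gives the bound on $\mathrm{CC}$. ∎

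## C Proof of Theorem 2

**Proof outline.** Each of $m$ clients receives a random projection. As the protocol runs, we maintain a dual solution for the posterior mean of the objective. The gap between its value and the true optimum is proportional to a sum of posterior variances, one for each client.

When a client reduces its variance, almost all of that amount is transferred evenly to the other clients. Only a fraction of order $1/k$ disappears, where $k\asymp\sqrt{L_m/(n\mu)}$. Reducing one client's variance by a constant factor costs $\Omega(d)$ bits. Reducing the sum by a constant factor therefore costs $\Omega(dmk)$ bits.

**Notation.** We write $\mathrm{poly}$ for a quantity bounded by $(L_m/(\mu\varepsilon))^{O(1)}$. A random variable is *negligible* if its expected absolute value is at most $\mathrm{poly}\cdot d^{-1/8}$. The constant $C_0$ is chosen last. By Markov's inequality, polynomially many negligible variables are then all below any prescribed $1/\mathrm{poly}$, with probability at least $0.99$.

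### C.1 The hard instance

We may assume that $m$ divides $d$, by leaving fewer than $m$ coordinates unused. Put

$$p=\frac1m,\qquad z=\frac{2n\mu}{L_m}\le\frac14.$$

Let $P_1,\dots,P_m$ be independent uniformly random orthogonal projections of rank $pd$. Fix a unit vector $b$ and set

$$f_i(x)=\frac{L_m}4\big(x^\top P_ix-2p\,b^\top x\big)+\frac\mu2\|x\|^2\quad(i\le m),\qquad f_i(x)=\frac\mu2\|x\|^2\quad(i>m).$$

Assumption 1 holds, and $f=\frac{\mu}{2z}F$ with

$$F(x)=\sum_{i=1}^mx^\top P_ix+z\|x\|^2-2b^\top x.$$

Writing $R=(zI+\sum_iP_i)^{-1}$, we have $F^\star=-b^\top Rb$.

Let $k\ge2$ be the real solution of $k(k-1)=(1-p)/z$. Then $k\ge\frac12\sqrt{L_m/(n\mu)}$. Define

$$\beta=1-\frac1k,\qquad\alpha=\frac\beta{1-p},\qquad\Theta=\frac1{kz}=\frac{k-1}{1-p},\qquad\omega=\frac1{1+zk},\qquad G=k\omega.$$

We have $\omega\ge\frac12$ and $G\ge1$. Direct substitution gives

$$(1-p)\alpha+z\Theta=1,\qquad \alpha^2p(1-p)=\frac{\beta^2}{m-1},\qquad(1-p)\alpha^2+z\Theta^2=(1-\beta^2)\Theta,\tag{1}$$

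$$\omega+zG=1,\qquad\omega^2+zG^2+\Theta(1-p)\omega^2=G.\tag{2}$$

**Lemma 5 (optimal value).** The variable $b^\top Rb-G$ is negligible.

*Proof.* Let $P=P_1$, $a=\operatorname{tr}R/d$ and $u=\operatorname{tr}(RP)/d$. The law of $P$ is invariant under conjugation by $e^{tJ}$, where $J=e_re_s^\top-e_se_r^\top$. Differentiating $\mathbb E[RP]$ at $t=0$ gives

$$\mathbb E\big[R(JP-PJ)(I-RP)\big]=0.$$

Take the $(r,s)$ entry and sum over $r,s$, using

$$\sum_{r,s}(XJY)_{rs}=\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}(X^\top Y).$$

Since $\|R\|\le1/z$, this yields

$$\big|\mathbb E[a(p-u)-u(1-u)]\big|\le\mathrm{poly}/d.$$

By (F4), $a$ and $u$ have variance at most $\mathrm{poly}/d$. Symmetry among the clients gives $\mathbb Eu=p(1-z\mathbb Ea)$. Hence $|\varphi(\mathbb Ea)|\le\mathrm{poly}/d$, where

$$\varphi(t)=zt^2+zt-1+p(1-zt)^2.$$

Now $\varphi(G)=\omega^2[zk(k-1)-(1-p)]=0$, and $\varphi'(t)\ge2zt$ for $t\ge0$. So $|\mathbb Ea-G|\le\mathrm{poly}/d$.

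Finally, rotation invariance lets us take $b$ uniformly random. Then (F4) shows that $b^\top Rb-a$ is negligible. ∎

Set $B^2=2G/z$. Since $z\|x^\star\|^2\le b^\top Rb$, Assumption 2 holds whenever $b^\top Rb\le2G$. On such inputs, an $\varepsilon$-solution satisfies

$$F(\hat x)-F^\star\le4\varepsilon G,\qquad\|\hat x\|\le2B.\tag{3}$$

Suppose, for a contradiction, that a correct protocol has cost at most

$$C=\lfloor10^{-7}dmk\ln(1/\varepsilon)\rfloor,\qquad T:=C/d.$$

Extend it arbitrarily to inputs that violate Assumption 2. Fix its randomness so that the event "the input is admissible and the output is wrong" has probability at most $1/3$. Clients $i>m$ have no private input and can be omitted. We may assume that exactly $C$ bits are written and that $\|\hat x\|\le2B$ always.

### C.2 What the board reveals

**Lemma 6 (entropy of a projection).** Let $P$ be a random projection of rank $qd$, with $0<q<1$. Suppose its law has finite relative entropy $H$ with respect to the uniform law. Then $Z=\mathbb EP$ is positive definite, and

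$$\frac{2H}d\ \ge\ -q\ln\det(Z/q)\ \ge\ \frac12\|Z-qI\|_F^2.$$

*Proof.* Absolute continuity gives $v^\top Pv>0$ almost surely for each $v\ne0$. So $Z$ is positive definite.

Given $P$, draw a standard Gaussian $qd\times d$ matrix $W$ conditioned to have row space $\operatorname{range}P$. The law of $W$ has relative entropy $H$ with respect to the Gaussian law. Rotation invariance gives $\mathbb E[W^\top W\mid P]=dP$.

Apply (F2), taking $\nu'$ to be the law with independent $N(0,Z/q)$ rows. The quadratic terms cancel because $\operatorname{tr}Z=qd$. This leaves $H\ge-\frac{qd}2\ln\det(Z/q)$.

For the second inequality, sum the following over the eigenvalues $\lambda\in(0,1]$ of $Z$:

$$\lambda-q-q\ln\frac\lambda q=\int_q^\lambda\frac{s-q}s\,ds\ge\frac{(\lambda-q)^2}2.\qquad∎$$

**Lemma 7 (small scalar variances).** Let $\zeta=6/\sqrt d$. We can let each speaker append extra bits to its original bit so that the following holds. Let $\mathcal F_t$ be the board after the $t$-th original bit and its extra bits. Then

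$$\operatorname{Var}(u^\top P_jv\mid\mathcal F_t)\le\zeta\quad\text{for all }j,\ t\text{ and unit vectors }u,v.\tag{4}$$

The expected total number of bits is at most $2C$.

*Proof.* Condition (4) holds initially by (F4). By (F1), a bit can destroy it only for the speaker $i$.

While it fails, choose a violating pair $u,v$ as a function of the board. Let $Y$ be $u^\top P_iv$ minus its current posterior mean. The speaker announces whether $Y\ge0$. The original protocol ignores these extra bits.

Since $|Y|\le2$, conditionally on the current board we have

$$\mathbb E\big[\mathbb E[Y\mid\text{bit}]^2\big]\ge(\mathbb E|Y|)^2\ge\frac{\zeta^2}4=\frac9d.$$

Thus each extra bit changes the posterior mean of $P_i$ by at least $9/d$ in expected squared Frobenius norm.

Stop the procedure after any fixed finite number of extra bits, and let $E$ be the expected number used. Orthogonality of martingale increments, Lemma 6 and (F1) give

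$$\frac{9E}d\le\frac{4(C+E)}d.$$

So $E\le C$. Removing the truncation proves the bound, and also shows that the procedure terminates almost surely. ∎

From now on, a *step* is an original bit together with its extra bits. The speaker $i_t$ is $\mathcal F_{t-1}$-measurable. Define

$$M_{j,t}=\mathbb E[P_j\mid\mathcal F_t],\qquad A_{j,t}=M_{j,t}-pI,\qquad\Delta_t=M_{i_t,t}-M_{i_t,t-1}.$$

Only the speaker's mean changes in a step. Also $\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=0$ and $\|\Delta_t\|\le1$. Lemmas 6 and 7 give

$$\mathbb E\sum_t\|\Delta_t\|_F^2\le8T.\tag{5}$$

The linear term of $\mathcal B$ has conditional mean zero, and the log-determinants telescope. Applying Lemma 6 to both $P_j$ and $I-P_j$ therefore gives

$$\mathbb E\sum_tp\,\mathcal B(M_{i_t,t},M_{i_t,t-1})\le4T,\qquad\mathbb E\sum_t(1-p)\,\mathcal B(I-M_{i_t,t},I-M_{i_t,t-1})\le4T.\tag{6}$$

### C.3 A dual solution that follows the protocol

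We maintain vectors $w_0,\dots,w_m$, starting from

$$w_0=Gb,\qquad w_1=\dots=w_m=\omega b.$$

In step $t$, with speaker $i$, put $g_t=\Delta_tw_i$ and update

$$w_0\leftarrow w_0-\Theta g_t,\qquad w_j\leftarrow w_j-\alpha g_t\quad(1\le j\le m,\ j\ne i).$$

The speaker's own vector does not change.

Let $S_t=(A_{1,t},\dots,A_{m,t},w_{0,t},\dots,w_{m,t})$, with the Euclidean norm of all its entries. This is a martingale. Put

$$\Lambda=\|S_0\|+10\sqrt{8T+2k(m\alpha^2+\Theta^2)}\le\mathrm{poly}.$$

Let $\tau$ be the first $t$ with $\|S_t\|>\Lambda$, or $C$ if there is none. By (5),

$$\mathbb E\|S_\tau-S_0\|^2\le8T+(m\alpha^2+\Theta^2)\,\mathbb E\sum_{t\le\tau}\|g_t\|^2.\tag{7}$$

The right side is at most $\mathrm{poly}$, since $\|g_t\|\le\Lambda\|\Delta_t\|_F$ for $t\le\tau$.

Call a matrix-valued or vector-valued function of $S$ *regular* if its Frobenius norm and its Lipschitz constant are at most $\mathrm{poly}$ on $\{\|S\|\le\Lambda\}$. Examples are $A_j$, $w_j$, $M_jw_j=pw_j+A_jw_j$, and their transposes and products. The identity matrix is not regular.

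The next lemma says that newly revealed vectors are almost orthogonal to the directions described by the current state.

**Lemma 8.** Let $X_i$ be regular matrices and $u_i$ regular vectors, for $i\le m$. Set

$$\xi_t=X_{i_t}(S_{t-1})\,\Delta_t\,u_{i_t}(S_{t-1}).$$

Then $\mathbb E\sum_{t\le\tau}\|\xi_t\|^2\le\mathrm{poly}\cdot d^{-1/4}$.

*Proof.* Let $\lambda=\zeta^{1/4}$. Divide the steps up to $\tau$ into epochs. An epoch starting at time $\sigma$ ends at the first $t$ with $\|S_t-S_\sigma\|>\lambda$, or at $\tau$. By (7) and orthogonality of increments, the expected number of epochs is at most $\mathrm{poly}/\lambda^2$.

Within each epoch, replace $S_{t-1}$ by $S_\sigma$ in the definition of $\xi_t$. This changes $\xi_t$ by at most $\mathrm{poly}\cdot\lambda\|\Delta_t\|_F$. By (5), the expected sum of the squared changes is at most $\mathrm{poly}\cdot\lambda^2$.

For the frozen values $X=X_i(S_\sigma)$ and $u=u_i(S_\sigma)$, orthogonality gives

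$$\mathbb E\Big[\sum_{t>\sigma:\ i_t=i}\|X\Delta_tu\|^2\,\Big|\,\mathcal F_\sigma\Big]\le\mathbb E\big[\|X(P_i-M_{i,\sigma})u\|^2\mid\mathcal F_\sigma\big]\le\zeta\|X\|_F^2\|u\|^2.$$

The last step applies (4) to each row of $X$. Summing over clients and epochs bounds the total by $\mathrm{poly}\cdot(\lambda^2+\zeta/\lambda^2)$. ∎

We use two kinds of *error terms*:

1. terms $\xi_t$ as in Lemma 8;
2. terms bounded in absolute value by $\mathrm{poly}\cdot\|\Delta_t\|_F\|\xi_t\|$.

In both cases, the largest partial sum up to time $\tau$ is negligible. For the first kind this follows from Doob's inequality. For the second it follows from Cauchy–Schwarz and (5).

Now define

$$V_j=w_j^\top M_j(I-M_j)w_j,\qquad\mathcal D=\sum_{j=1}^mw_j^\top M_jw_j+z\|w_0\|^2,\qquad\rho=\sum_{j=1}^mM_jw_j+zw_0-b.$$

Here $V_j\ge0$ is the posterior variance of $P_jw_j$. The quantity $\mathcal D$ is the dual value, and $\rho$ measures the violation of the dual constraint.

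We compare $V_j$ with an exact scalar recursion. Start from $v_j=p(1-p)\omega^2$, and in each step set

$$v_i\leftarrow v_i-\|g_t\|^2,\qquad v_j\leftarrow v_j+\frac{\beta^2}{m-1}\|g_t\|^2\quad(j\ne i).\tag{8}$$

**Lemma 9 (tracking).** The maxima over $t\le\tau$ of

$$|V_j-v_j|,\qquad\Big|\mathcal D+\Theta\sum_jv_j-G\Big|,\qquad\|\rho\|$$

are negligible. Moreover, $\tau=C$ with probability at least $0.99$.

*Proof.* All three quantities vanish initially, by (2). Consider a step with speaker $i$, and write $g=g_t$. Primes denote values after the step, and $j$ ranges over the other clients. Expanding and using (1),

$$\begin{aligned}
V_i'-V_i&=-\|g\|^2+(w_i-2M_iw_i)^\top g,\\
V_j'-V_j&=\frac{\beta^2}{m-1}\|g\|^2-2\alpha\,w_j^\top M_j(I-M_j)g+\alpha^2g^\top\big((1-2p)A_j-A_j^2\big)g,\\
\mathcal D'-\mathcal D&=(1-\beta^2)\Theta\|g\|^2+\Big(w_i-2\alpha\sum_{j\ne i}M_jw_j-2z\Theta w_0\Big)^{\!\top}g+\alpha^2\sum_{j\ne i}g^\top A_jg,\\
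\rho'-\rho&=-\alpha\sum_{j\ne i}A_jg.
\end{aligned}$$

Apart from the displayed multiples of $\|g\|^2$, every term is an error term. Since $\sum_jv_j$ decreases by $(1-\beta^2)\|g\|^2$, the first claim follows.

Initially $\sum_jv_j\le1$, and at all times $V_j\ge0$. Together with $1-\beta^2\ge1/k$, the first claim gives

$$\mathbb E\sum_{t\le\tau}\|g_t\|^2\le2k.$$

By (7), Markov's inequality and the choice of $\Lambda$, we get $\Pr(\|S_\tau\|>\Lambda)\le0.01$. ∎

### C.4 The cost of reducing the variances

Put $\bar v=(1-p)\omega^2$, the initial value of $\sum_jv_j$, and let $\delta=\varepsilon\bar v/m$.

**Lemma 10.** The quantity

$$\mathcal C:=\sum_{t\le\tau}\frac{\|g_t\|^2}{V_{i_t,t-1}+\delta}$$

satisfies $\mathbb E\,\mathcal C\le17T$.

*Proof.* We first derive a matrix inequality. Let $Z,Z'$ be positive definite, let $u$ be a vector, and put $h=(Z'-Z)u$. For a vector $y$ with $s:=u^\top y\ne1$, set $U=I-yu^\top$. Expanding $\mathcal B(UZ'U^\top,Z)\ge0$ gives

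$$\mathcal B(Z',Z)\ge2y^\top Z^{-1}h-(u^\top Z'u)\,y^\top Z^{-1}y+2s+2\ln|1-s|.\tag{9}$$

Now fix a step $t\le\tau$. Write $M,w,V$ for the speaker's values before it, and $M'=M+\Delta_t$. We apply (9) with each of the two choices

$$(q,Z,Z',u)=\big(p,\ M,\ M',\ (I-M)w\big),\qquad(q,Z,Z',u)=\big(1-p,\ I-M,\ I-M',\ Mw\big).$$

In both cases, $u$ is regular, $u^\top Zu\le V$, $h=\pm\Delta_tu$ and $Z-qI=\pm A_{i_t}$.

Take $y=\theta Zh$ with $\theta=1/(q(V+\delta))\le\mathrm{poly}$. Then $s=\theta u^\top Zh$.

Suppose that $|s|\le\frac12$. Then $s+\ln(1-s)\ge-s^2$, so (9) becomes

$$\mathcal B(Z',Z)\ge2\theta\|h\|^2-\theta^2\big(u^\top Zu+u^\top h\big)\,h^\top Zh-2s^2.$$

Use $h^\top Zh=q\|h\|^2+h^\top(Z-qI)h$ and $u^\top Zu\le V$. This gives

$$\frac{\|h\|^2}{V+\delta}\le q\,\mathcal B(Z',Z)+\mathrm{poly}\cdot\Big(|u^\top h|\,\|h\|^2+\|h\|\,\|(Z-qI)h\|+(u^\top Zh)^2\Big).\tag{10}$$

If $|s|>\frac12$, then (10) also holds, because its left side is at most $\Lambda^2/\delta\le4s^2\Lambda^2/\delta$.

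The last three terms of (10) are error terms of the second kind. The vectors $h_1,h_2$ from the two choices satisfy $g_t=h_1-h_2$. Sum (10) over the steps and use (6). It follows that $\mathbb E\,\mathcal C$ is at most $16T$ plus a negligible amount. ∎

The next lemma supplies the factor $m$. It holds however the speakers are chosen.

**Lemma 11 (amortization).** Let $y_1,\dots,y_m$ start equal and remain positive. In each step, one $y_i$ decreases by some $\gamma\ge0$, and every other $y_j$ increases by $\beta^2\gamma/(m-1)$. Let $Y=\sum_jy_j$. Then

$$\ln\frac{Y_{\rm start}}{Y_{\rm end}}\le\frac{576}{mk}\sum_{\rm steps}\frac\gamma{y_i},$$

where $y_i$ is evaluated before its step.

*Proof.* Write $s_j=y_j/Y$, $\phi=\gamma/Y$ and $\chi=\gamma/y_i$. The potential $\Phi=\sum_j\sqrt{s_j}$ starts at its maximum value $\sqrt m$.

First keep the denominator $Y$ fixed during a step. The $i$-th term falls by at most

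$$\frac\phi{\sqrt{s_i}}=\sqrt{\phi\chi}\le\frac{\phi\sqrt m}{24}+\frac{6\chi}{\sqrt m}.$$

Every other $s_j$ grows by $a=\beta^2\phi/(m-1)$, and $\sum_{j\ne i}(s_j+a)\le1$. By convexity, these terms gain at least

$$\sum_{j\ne i}\frac a{2\sqrt{s_j+a}}\ge\frac{\beta^2\phi\sqrt{m-1}}2\ge\frac{\phi\sqrt m}{12}.$$

Updating the denominator can only increase $\Phi$. Summing over the steps gives

$$\sum\phi\le\frac{144}m\sum\chi.$$

Each step multiplies $Y$ by $1-(1-\beta^2)\phi$, where $\phi\le1$ and $1-\beta^2\le\min\{\frac34,\frac2k\}$. So $\ln Y$ falls by at most $4\phi/k$. ∎

### C.5 Completing the proof

Let $\bar F$ be the posterior mean of $F$ given $\mathcal F_C$. Completing squares shows that, for every $x$,

$$\bar F(x)=\sum_jx^\top M_jx+z\|x\|^2-2b^\top x\ \ge\ -\mathcal D+2\rho^\top x.\tag{11}$$

The output is $\mathcal F_C$-measurable and has norm at most $2B$. By (4), $F(\hat x)-\bar F(\hat x)$ is therefore negligible.

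By Lemmas 5, 9 and 10, the following hold together with probability at least $0.9$:

- $\tau=C$ and $\mathcal C\le1700\,T$;
- $|V_j-v_j|\le\delta$ for all $j$ and all times;
- each of $|b^\top Rb-G|$, $|F(\hat x)-\bar F(\hat x)|$, $4B\|\rho\|$ and $|\mathcal D+\Theta\sum_jv_j-G|$ is at most $\varepsilon$ at the end.

On this event the input is admissible. The numbers $y_j=v_j+2\delta$ satisfy $y_j\ge V_j+\delta>0$ and follow the recursion (8). Lemma 11 and the choice of $C$ give

$$\ln\frac{Y_{\rm start}}{Y_{\rm end}}\le\frac{576\cdot1700\,T}{mk}\le\frac12\ln\frac1\varepsilon.$$

Since $\varepsilon\le2^{-12}$, the final values satisfy

$$\sum_jv_j\ge(\sqrt\varepsilon-2\varepsilon)\,\bar v\ge62\,\varepsilon\bar v.$$

Also $\Theta\bar v=\beta\omega G\ge G/4$. Combining this with (11),

$$F(\hat x)-F^\star\ \ge\ \Theta\sum_jv_j-4\varepsilon\ \ge\ 15\varepsilon G-4\varepsilon\ >\ 4\varepsilon G.$$

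By (3), the input is admissible and the output is wrong with probability at least $0.9$. This contradicts the bound $1/3$.

Hence $\mathrm{CC}>\lfloor10^{-7}dmk\ln(1/\varepsilon)\rfloor$. Theorem 2 follows from $k\ge\frac12\sqrt{L_m/(n\mu)}$. ∎

## D Remaining proofs

### D.1 Proof of Proposition 3

Let $f_i(x)=\frac\mu2\|x-c_i\|^2$, with independent $c_i\sim N(0,\frac{B^2}{2d}I)$. Then $x^\star=\frac1n\sum_ic_i$. Since $d\ge C_0\log n$, all the $c_i$ have norm at most $B$ with probability at least $0.9$, and the input is then admissible.

Take a correct protocol of cost $C$, with board $\Pi$. Fix its randomness so that $\|\hat x-x^\star\|^2\le2\varepsilon B^2$ with probability at least $1/2$. The $c_i$ are independent given $\Pi$. Applying (F5) conditionally on $\Pi$, and then (F1), gives

$$I(x^\star;\Pi)\le\frac1n\sum_iI(c_i;\Pi)\le\frac Cn.$$

Bounding the Gaussian density by its maximum, any fixed ball of radius $\sqrt{2\varepsilon}B$ contains $x^\star$ with probability at most $(4en\varepsilon)^{d/2}\le\varepsilon^{d/4}$. By (F2),

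$$I(x^\star;\Pi)\ge\frac d8\ln\frac1\varepsilon-\ln2.$$

The two inequalities prove the claim. ∎

### D.2 Proof of Theorem 4

The upper bounds follow from Theorem 1, because $\log(\bar\kappa/\varepsilon)\le2\log(1/\varepsilon)$.

Let $U$ be the maximum of $n$ and of the numbers $m\sqrt{L_m/(n\mu)}$ over all $m\ge2$ with $L_m\ge8n\mu$. Theorem 2 and Proposition 3 give

$$\mathrm{CC}\ge c_0\,d\,U\log\frac1\varepsilon.$$

For (a), either $\kappa\ge8n$ and $U\ge\sqrt{n\kappa}$, or $\sqrt{n\kappa}\le\sqrt8\,n$. In both cases $\mathcal N=O(U)$.

For (b), every $i\ge2$ satisfies $\sqrt{L_i/(n\mu)}\le\sqrt8+U/i$. The hypothesis on $L_1$ then gives

$$\mathcal N\le n+2\big(\sqrt8\,n+U\ln n\big)=O(U\log(2n)).\qquad∎$$
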